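# THE EXACT SMOOTHNESS NEEDED FOR OPTIMAL BANDWIDTH SELECTION UNDER UNWEIGHTED INTEGRATED SQUARE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For local linear regression on $[0,1]^d$, we determine how smooth the regression function must be for a data-driven bandwidth to be asymptotically optimal under unweighted integrated square error. The design density is unknown and bounded away from zero and infinity, the errors are independent and identically distributed with all moments finite, and the bandwidth ranges between two powers of the sample size. With a smooth kernel and a piecewise continuous density, cross-validation weighted by Voronoi volumes is optimal for every bounded regression function. For arbitrary densities there is a sharp threshold. Excluding cases in which the best bandwidth beats the classical rate $n^{-4/(d+4)}$, an optimal selector for Hölder regression functions of order $s$ exists if and only if $s\ge 2d/(d+4)$. The same selector attains this threshold, and for $d\le3$ a Lipschitz kernel suffices. Below the threshold, every selector loses any prescribed constant factor, with probability about one half along a subsequence, for some density and regression function that are smooth except at one point.

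*Key words and phrases:* bandwidth selection, covariate shift, cross-validation, lower bound, unweighted integrated square error, Voronoi cell.

## 1. Introduction

The accuracy of a kernel estimate is governed by its bandwidth; see Fan and Gijbels (1996). A bandwidth selector is called asymptotically optimal if its error, divided by the smallest error that any bandwidth gives on the same data, tends to one. In density estimation this needs no smoothness. Stone (1984) proved it for least-squares cross-validation and every bounded univariate density. In regression, Härdle and Marron (1985) proved it for ordinary cross-validation (OCV) under Hölder conditions, with the integrated square error weighted by the design density (WISE).

Chang, Deng, Lin, and Chu (2005) argued that this weighting neglects the regions with few data, and that the unweighted integrated square error (UISE) should be used instead. Their integrated cross-validation replaces the unknown curve by a nearest neighbor estimate. They proved it optimal in one dimension, for a Lipschitz design density and a regression function with two Lipschitz derivatives. They also noted the parallel with least-squares cross-validation. This raises two questions. Does Stone's theorem hold for the UISE? If not, how much smoothness is needed?

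We answer both questions for design densities bounded away from zero and infinity. For a smooth kernel, a nearest neighbor criterion without tuning parameters is optimal for every bounded regression function, provided that the design density is piecewise continuous. One oscillating discontinuity of the density, however, can defeat any given selector. Smoothness of the regression function compensates for this. Apart from cases in which the estimator beats its classical rate, the order of smoothness needed is exactly $2d/(d+4)$, which is $2/5$ on the line and exceeds one for $d\ge5$. The WISE has no such threshold.

Selection for the UISE is a case of model selection under covariate shift. Sugiyama, Krauledat, and Müller (2007) weight cross-validation by a density ratio. Zhang, Xie, and Zhang (2026) study optimal model averaging when the error in estimating that ratio is negligible relative to the optimal risk. Wang (2023) uses pseudo-labels in kernel ridge regression and obtains optimal rates up to logarithmic factors. To our knowledge, neither a Stone-type theorem nor a necessary smoothness condition was available for the UISE. Densities that vanish, as in Hall, Marron, Neumann, and Titterington (1997), are not treated here.

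Several of our tools come from elsewhere. Voronoi cells were proposed as importance weights by Loog (2012) and studied by Sharpnack (2019) and Portier, Truquet, and Yamane (2023). For their limiting size, see Devroye, Györfi, Lugosi, and Walk (2017). That a rough unknown design can hide an unweighted mean is an idea of Robins and Ritov (1997); see also Ben-David and Urner (2012). Our lower bound perturbs the design and the regression function together, as do Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). It matches moments after a reciprocal reweighting, as do Wu and Yang (2019).

Section 2 defines the model and the selectors. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Regression Settings and Bandwidth Selectors

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are independent with density $f$ on $\Omega=[0,1]^d$. For a kernel $K$ and a bandwidth $h$, put $Z_j=(X_j-x)/h$, $\tilde Z_j=(1,Z_j^T)^T$, and
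$$M_h(x)=\frac1{nh^d}\sum_jK(Z_j)\tilde Z_j\tilde Z_j^T,\qquad w_j(x)=\frac{K(Z_j)}{nh^d}(1,0,\dots,0)M_h(x)^{-1}\tilde Z_j .$$
The local linear estimator is $\hat m_h(x)=\sum_jw_j(x)Y_j$. It is set to zero where $M_h(x)$ is singular. Its UISE and WISE are
$$d_U(h)=\int_\Omega(\hat m_h-m)^2,\qquad d_W(h)=\int_\Omega(\hat m_h-m)^2f .$$

The Voronoi cell $\Omega_i$ consists of the points of $\Omega$ whose nearest design point is $X_i$. Let $W_i$ be its volume, and let $\hat m_{h,-i}$ be the estimator computed without observation $i$. The Voronoi cross-validation function is
$$VCV(h)=\sum_{i=1}^nW_i\{Y_i-\hat m_{h,-i}(X_i)\}^2 .$$
Like the criterion of Chang et al. (2005), it is an integral over $\Omega$ in which each $x$ is assessed by nearby data left out of the fit. It differs in using one neighbor, and in evaluating the fit at that neighbor rather than at $x$.

We write $\hat h$ for a minimizer of $VCV$ over the interval $H_n$ below, chosen arbitrarily if none exists. Replacing every $W_i$ by $1/n$ gives $\hat h_{OCV}$.

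## 3. Theoretical Results

The following assumptions are used throughout.

(A1) The density $f$ is measurable and bounded away from zero and infinity on $\Omega$. The function $m$ is bounded and measurable.

(A2) The errors are independent and identically distributed, and independent of the design. They have mean zero, variance $\sigma^2>0$, and finite moments of all orders.

(A3) The kernel $K$ is a Lipschitz probability density on $\mathbb R^d$ that vanishes outside $[-1,1]^d$, with $K(0)>0$, $\int zK(z)dz=0$, and $\int zz^TK(z)dz=\kappa I_d$.

(A4) Bandwidths lie in $H_n=[n^{-1/d+\rho},n^{-\rho}]$, where $0<\rho<1/\{d(d+4)\}$.

"Smooth" means infinitely differentiable. We call $f$ *piecewise continuous* if finitely many hyperplanes cut $\Omega$ into open pieces on each of which $f$ is uniformly continuous. The space $C^s$, with its usual norm, consists of the functions on $\Omega$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$.

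Put $d_U^*=\inf_{h\in H_n}d_U(h)$. As in Shibata (1981), a selector $\tilde h$ is *asymptotically optimal* if $d_U(\tilde h)/d_U^*\to1$ with probability one.

**Theorem 3.1.** *Assume (A1)–(A4).*

*(i) If $K$ is smooth and $f$ is piecewise continuous, then $\hat h$ is asymptotically optimal.*

*(ii) If $m\in C^s$ for some $s>0$, and either $K$ is smooth or $s<1$, then with probability one*
$$d_U(\hat h)\le\{1+o(1)\}d_U^*+o(n^{-2s/d}).$$

Call the pair $(f,m)$ *regular* if it satisfies (A1) and $\liminf n^{4/(d+4)}d_U^*>0$ with probability one. This excludes cases, such as affine $m$, in which the local linear estimator beats its classical rate.

**Proposition 3.2.** *Assume (A1)–(A4). If on some ball $m$ is twice continuously differentiable with Laplacian $\Delta m\neq0$, then $(f,m)$ is regular.*

The next theorem applies to all selectors, including randomized ones and those that use the error distribution.

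**Theorem 3.3.** *Assume (A2)–(A4). Let $0<s<2d/(d+4)$ and $\max(s/d,2\rho)<\alpha<2/(d+4)$. Consider the following assertion about constants $A,B>1$.*

*For every selector $\tilde h\in H_n$ there is a regular pair $(f,m)$, not depending on $n$, such that $B^{-1}\le f\le B$, $\|m\|_{C^s}\le1$, both functions are smooth except at the center of $\Omega$, and*
$$\limsup_{n\to\infty}\Pr\{d_U(\tilde h)>A\,d_U^*+n^{-2\alpha}\}\ge1/2 .$$

*For every $B>1$ the assertion holds with some $A>1$, and for every $A>1$ it holds with some $B>1$.*

**Corollary 3.4.** *Assume (A2)–(A4), and let $K$ be smooth or $d\le3$. There is a selector that is asymptotically optimal for all regular pairs with $m\in C^s$ if and only if*
$$s\ge s_d=\frac{2d}{d+4}.$$
*In that case $\hat h$ is such a selector. The same holds if optimality is required only in probability.*

Necessity follows from Theorem 3.3. For sufficiency, apply Theorem 3.1(ii) with $s_d$, noting that $n^{-2s_d/d}=n^{-4/(d+4)}$ and that $s_d<1$ for $d\le3$. Theorem 3.3 also shows that, for $2\rho d\le s<s_d$, no selector improves the exponent $2s/d$ in Theorem 3.1(ii).

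For comparison we record a by-product of the proof. It is in the spirit of the distribution-free theory of Györfi, Kohler, Krzyżak, and Walk (2002).

**Proposition 3.5.** *Under (A1)–(A4) with $K$ smooth, $d_W(\hat h_{OCV})/\inf_{H_n}d_W\to1$ with probability one. Hence $\limsup d_U(\hat h_{OCV})/d_U^*\le\sup f/\inf f$ with probability one.*

Thus the threshold comes from removing the weight, and a large $A$ in Theorem 3.3 requires a large $B$.

## 4. Examples

### 4.1 The threshold

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $s_d$ | $2/5$ | $2/3$ | $6/7$ | $1$ | $10/9$ | $10/7$ |

On the line, the weight of an interior design point is half the distance between its two neighbors. With the Epanechnikov kernel, $\hat h$ is optimal for all regular pairs with $m\in C^{2/5}$. If $m\in C^{1/2}$, regularity is unnecessary, because $nd_U^*\to\infty$ by Lemma 5.1 below. For $d\ge5$, even continuous differentiability of $m$ is not enough for an optimal selector to exist.

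### 4.2 How a design hides a bias

Suppose that the density in the core of a very small cube equals $1/3$, $2/3$, or $1$, with probabilities $3/7$, $3/7$, and $1/7$. In one model the curve has a bump in the core at the first and third levels. In a second model it has a bump at the middle level.

In both models, the density times the indicator of a bump has mean $2/7$, and the squared density times that indicator has mean $4/21$. As a result, up to two observations in the cube have the same law in both models. Yet the bump is present with probability $4/7$ in the first and $3/7$ in the second. Section 5.4 extends this to any fixed number of observations, and aligns the hidden difference with the bias of the estimator.

## 5. Proofs

The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\ell=n^{-1/d}$. Constants $c,C>0$ do not depend on $n$, $h$, or $x$, and $n$ is always large. Dyadic cubes are half-open.

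An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. By the Borel–Cantelli lemma it then holds for all large $n$ with probability one. We write $\xi\prec a$ if $|\xi|\le n^\eta a$ w.o.p. for every $\eta>0$. In Sections 5.1–5.3, each $o(1)$ is bounded by a nonrandom null sequence, uniformly in $h\in H_n$.

We use three inequalities, each for every $\nu\ge2$.

First, the $L^\nu$ norm of a linear form, or of a centered quadratic form, in the errors is at most $C_\nu$ times the Euclidean norm of its coefficients (Whittle 1960). We apply this given the design. Our coefficients will be Lipschitz in $(x,h)$ with constants polynomial in $n$. A union bound over a grid of polynomial size therefore makes the resulting $\prec$ bounds uniform in $(x,h)$.

Second, Bernstein's inequality gives, for bounded $g$,
$$\Big\|n^{-1}\sum_ig(X_i)-\int gf\Big\|_{L^\nu}\le C_\nu(n^{-1/2}\|g\|+n^{-1}\|g\|_\infty).\tag{5.1}$$

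Third, let $\xi$ be a function of the design, and let $\xi_i'$ be its value when $X_i$ is replaced by an independent copy. Theorem 2 of Boucheron, Bousquet, Lugosi, and Massart (2005) gives
$$\|\xi-E\xi\|_{L^\nu}\le C_\nu\|\mathcal V^{1/2}\|_{L^\nu},\qquad\mathcal V=\sum_iE\{(\xi-\xi_i')^2\mid X_1,\dots,X_n\}.\tag{5.2}$$

### 5.1 The local linear estimator

Let $r$ be the power of two with $\log^2n\le nr^d<2^d\log^2n$, and call the dyadic cubes of side $r$ *fine*. Let $E_n$ be the event that the number of design points in every fine cube $I$ is within a factor $1\pm(\log n)^{-1/4}$ of $n\int_If$. By Bernstein's inequality, $E_n$ holds w.o.p.

On $E_n$, every $x\in\Omega$ has two design points within distance $\sqrt d\,r$, so $\max_iW_i\le Cr^d$. Also, since $r/h\to0$, every Lipschitz $G$ that vanishes outside $[-1,1]^d$ satisfies
$$\frac1{nh^d}\sum_jG(Z_j)=\int G(z)f(x+hz)\,dz+o(1)\tag{5.3}$$
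uniformly in $x$, where $f=0$ outside $\Omega$. As $K$ is positive near zero, the eigenvalues of $M_h(x)$ lie in $[c,C]$. Each window contains at most $Cnh^d$ points, and $\sum_jw_j=1$. Hence
$$|w_j(x)|\le\frac{C}{nh^d}1\{Z_j\in[-1,1]^d\},\qquad\frac c{nh^d}\le\sum_jw_j(x)^2\le\frac C{nh^d}.\tag{5.4}$$
Differentiating the definition shows that $w_j$ has Lipschitz constant at most $Ch^{-1}(nh^d)^{-1}$ in $x$, and locally in $h$. If $K$ is smooth, its derivatives of order $i$ in $x$ are at most $C_ih^{-i}(nh^d)^{-1}$.

Put
$$\Lambda_hg=\sum_jg(X_j)w_j,\qquad b_h=\Lambda_hm-m,\qquad R(h)=\|b_h\|^2+\sigma^2\sum_j\|w_j\|^2 .$$

**Lemma 5.1.** *W.o.p., $d_U(h)=\{1+o(1)\}R(h)$ and $R(h)\ge c(nh^d)^{-1}\ge cn^{-1+\rho d}$. This is uniform over pairs $(f,m)$ with common bounds in (A1).*

*Proof.* The lower bound follows from (5.4). Define $T:\mathbb R^n\to L^2(\Omega)$ by $T\xi=\sum_j\xi_jw_j$. Since $\sum_j|w_j|\le C$ and $\int|w_j|\le C/n$, we have $\|T\|^2\le C/n$. Now
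$$d_U(h)-R(h)=2\epsilon^TT^*b_h+\{\epsilon^TT^*T\epsilon-\sigma^2\operatorname{tr}T^*T\}.$$
Both $|T^*b_h|^2$ and $\operatorname{tr}\{(T^*T)^2\}$ are at most $CR(h)/n$. Whittle's inequality gives $d_U(h)-R(h)\prec\{R(h)/n\}^{1/2}\le Cn^{-\rho d/2}R(h)$. ∎

*Proof of Proposition 3.2.* By the theorems of Lebesgue and Egorov, the ball contains a compact set of positive measure, interior to it, on which $\int_{[-1,1]^d}|f(x+hz)-f(x)|dz\to0$ uniformly. On that set, (5.3) gives $M_h(x)=f(x)\operatorname{diag}(1,\kappa I_d)+o(1)$ and $\sum_jw_jZ_jZ_j^T=\kappa I_d+o(1)$. The weights reproduce affine functions, so Taylor's formula yields
$$\Lambda_hm(x)-m(x)=h^2\{\kappa\Delta m(x)/2+o(1)\}.\tag{5.5}$$
Therefore $R(h)\ge c\{h^4+(nh^d)^{-1}\}\ge cn^{-4/(d+4)}$. ∎

### 5.2 Voronoi sums

Write $S(g)=\sum_iW_ig(X_i)$. Let $F$ be the design distribution, and let $B(x,t)$ be the Euclidean ball. The nearest neighbor of $x$ has density
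$$k_n(x,y)=nf(y)\{1-F(B(x,|x-y|))\}^{n-1}\le Cn\exp(-cn|x-y|^d).\tag{5.6}$$
Thus $ES(g)=\int g\pi_n$, where $\pi_n(y)=\int_\Omega k_n(x,y)dx\le C$.

**Lemma 5.2.**

*(a) For nonrandom bounded $g$ and $\nu\ge2$,*
$$\Big\|S(g)-\int g\pi_n\Big\|_{L^\nu}\le C_\nu(\log n)^3(n^{-1/2}\|g\|+n^{-1}\|g\|_\infty).$$

*(b) We have $\|\pi_n-1\|\to0$. If $f$ is piecewise continuous and $\delta/r\to\infty$, the average of $(\pi_n-1)^2$ over a dyadic cube of side $\delta$ tends to zero, uniformly in the cube.*

*(c) Let $g$ be a polynomial of bounded degree on each dyadic cube of side $t$. Then $|\int g(\pi_n-1)|\le C(\ell/t)\int|g|$. If $t\ge\sqrt d\,r$, then $|S(g)-\int g|\le C(r/t)\int|g|$ on $E_n$.*

*Proof.* (a) Work first on $E_n$. Put
$$\Gamma(x)=\sum_jg(X_j)^21\{|x-X_j|\le\sqrt d\,r\},$$
so that $\int\Gamma\le Cr^d\sum_jg(X_j)^2$. Deleting $X_i$ reassigns each point of $\Omega_i$ to its second nearest neighbor. The squared change in $S(g)$ is at most $2W_i\int_{\Omega_i}\Gamma$, and these bounds sum to at most $Cr^d\int\Gamma$.

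Inserting the copy $X_i'$ afterwards affects only points within $\sqrt d\,r$ of it. The squared change is at most
$$Cr^d\int_{B(X_i',\sqrt d\,r)}\{g(X_i')^2+\Gamma(x)\}dx,$$
whose mean over $X_i'$ is at most $Cr^{2d}(\|g\|^2+\int\Gamma)$. Therefore
$$\mathcal V\le Cn^{-1}(\log n)^6\Big\{\|g\|^2+n^{-1}\sum_jg(X_j)^2\Big\}\quad\text{on }E_n .$$
By (5.1), the expression in braces has $L^\nu$ norm at most $C_\nu(\|g\|^2+\|g\|_\infty^2/n)$. Off $E_n$ we have $\mathcal V\le4n\|g\|_\infty^2$, and the probability of that event is smaller than every power of $1/n$. Now apply (5.2).

(b) Substituting $x=y+\ell z$ gives
$$\pi_n(y)=f(y)\int\{1-F(B(y+\ell z,\ell|z|))\}^{n-1}1\{y+\ell z\in\Omega\}\,dz .$$
The integrand is at most $\exp(-c|z|^d)$. At an interior Lebesgue point of $f$ it tends to $\exp\{-f(y)\operatorname{vol}B(0,|z|)\}$, whose integral is $1/f(y)$. So $\pi_n\to1$ almost everywhere and boundedly.

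If $f$ is piecewise continuous, the convergence is uniform over points farther than $r$ from the hyperplanes and from $\partial\Omega$, because $r/\ell\to\infty$. The remaining points fill a fraction $O(r/\delta)$ of any cube of side $\delta$.

(c) On each cube, $\sup|g|+t\sup|\nabla g|$ is at most $C$ times the average of $|g|$. For $0<v\le t$, the points within $v$ of the boundary of their cube fill a fraction $O(v/t)$ of it. Use the suprema over adjacent cubes at these points, and the gradient bound elsewhere. This gives
$$\int_\Omega\sup_{y\in\Omega,\,|y-x|\le v}|g(y)-g(x)|\,dx\le C(v/t)\int|g|.\tag{5.7}$$
Taking $v=\sqrt d\,r$ proves the second claim.

For the first, note that $\int_{\Omega\cap(\Omega-z)}|g(x+z)-g(x)|dx\le C(|z|/t)\int|g|$ for every $z$. This follows from (5.7) if $|z|\le t$, and is trivial otherwise. Combine it with (5.6) in the identity $\int g(\pi_n-1)=\iint k_n(x,y)\{g(y)-g(x)\}dx\,dy$. ∎

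### 5.3 Optimality

If $K$ is smooth, take $\tau=\rho/2$ and an integer $k>4/\rho$, with $k\ge s$ in case (ii) of Theorem 3.1. Otherwise take $\tau=\rho(1-s)/2$ and $k=1$. Let $\delta$ be the power of two in $[\ell n^\tau,2\ell n^\tau)$.

Let $\mathcal P_t$ be the space of functions that are polynomials of degree at most $k$ on each dyadic cube of side $t$. Let $\Pi_t$ be the orthogonal projection onto it, which is also bounded in the supremum norm, uniformly in $t$. Define
$$u=m-\Pi_\delta m,\qquad\gamma_n=\|\Pi_\delta(u\pi_n)\| .$$
The number $\gamma_n$ measures how much of the fine structure of $m$ the weights mistake for coarse structure.

**Lemma 5.3.** *W.o.p., simultaneously for all $p\in\mathcal P_\delta$,*
$$S\{(p-m)^2\}=\|p-m\|^2+D_n+O(\gamma_n\|p-m\|)+o(\|p-m\|^2+n^{-1}),$$
*where $D_n=S(u^2)-\|u\|^2$, and*
$$S\{(p-m)^2\}\le C\|p-m\|^2+n^{-1+\rho d/2}.$$

*Proof.* Put $q=p-\Pi_\delta m$. Then $p-m=q-u$ and $\|p-m\|^2=\|q\|^2+\|u\|^2$. Lemma 5.2(c) gives $S(q^2)=\{1+o(1)\}\|q\|^2$. Also $|\int qu\pi_n|\le\gamma_n\|q\|$.

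Take an orthonormal basis $(e_j)$ of $\mathcal P_\delta$ whose members are each supported in one cube, and put $T_j=S(e_ju)-\int e_ju\pi_n$. For independent random signs, Jensen's inequality gives $(\sum T_j^2)^{\nu/2}\le E_\pm|\sum\pm T_j|^\nu$. Since $|\sum\pm e_j|\le C\delta^{-d/2}$, Lemma 5.2(a) applied to $u\sum\pm e_j$ shows that
$$\Big(\sum T_j^2\Big)^{1/2}\prec(n\delta^d)^{-1/2}(\|u\|+n^{-1/2}).$$
As $n\delta^d\ge n^{\tau d}$, the Cauchy–Schwarz inequality gives
$$S(qu)-\int qu\pi_n=o(1)\,\|q\|(\|u\|+n^{-1/2})$$
for all $q$ at once. This proves the expansion.

Lemma 5.2(a) also gives $S(u^2)\le C\|u\|^2+n^{-1+\rho d/4}$ w.o.p. The last claim follows from $(q-u)^2\le2q^2+2u^2$. ∎

**Lemma 5.4.** *In case (i), $\gamma_n\le o(1)\|u\|$. In case (ii), $\gamma_n\le o(1)(\|u\|+\ell^s)$.*

*Proof.* Since $\Pi_\delta u=0$, the number $\gamma_n$ is the supremum of $\int qu(\pi_n-1)$ over $q\in\mathcal P_\delta$ with $\|q\|=1$. On each cube of side $\delta$, $\sup q^2$ is at most $C$ times the average of $q^2$. In case (i), Lemma 5.2(b) therefore gives $\|q(\pi_n-1)\|=o(1)$, which proves the claim.

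In case (ii), fix $N\ge1$ and let $t$ be the power of two in $[N\ell,2N\ell)$. For large $n$ we have $\mathcal P_\delta\subset\mathcal P_t$, so
$$u=\Pi_tu+(m-\Pi_tm),\qquad\|\Pi_tu\|\le\|u\|,\qquad\|m-\Pi_tm\|_\infty\le Ct^s .$$
Apply Lemma 5.2(c) to $q\,\Pi_tu$, and the Cauchy–Schwarz inequality to the other part. The result is
$$\gamma_n\le C\|u\|/N+C(N\ell)^s\|\pi_n-1\|,$$
with $C$ independent of $N$. Let $n\to\infty$, using Lemma 5.2(b), and then let $N\to\infty$. ∎

*Proof of Theorem 3.1.* Put $R_+=R(h)$ in case (i) and $R_+=R(h)+\ell^{2s}$ in case (ii). We first show that, w.o.p., both $\hat m_h$ and $\Lambda_hm$ lie within $o(R_+^{1/2})$ of $\mathcal P_\delta$ in the supremum norm.

If $K$ is smooth, the error of Taylor approximation on each cube is at most $C(\delta/h)^{k+1}(1+\max_i|\epsilon_i|)$. This is $O(n^{-1})$ w.o.p.

Otherwise $s<1$, and we use the value at the center $x_0$ of the cube. Then
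$$\Big|\sum_j\{w_j(x)-w_j(x_0)\}\{m(X_j)-m(x_0)\}\Big|\le C\delta h^{s-1}\le C\ell^sn^{\tau-\rho(1-s)}=o(\ell^s).$$
Whittle's inequality gives $\sum_j\{w_j(x)-w_j(x_0)\}\epsilon_j\prec(\delta/h)(nh^d)^{-1/2}$, and $\delta/h\le2n^{\tau-\rho}$. This proves the approximation.

Each approximant $p$ satisfies $\|u\|\le\|p-m\|=O(R_+^{1/2})$, by Lemma 5.1. Since $\sum W_i=1$, Lemmas 5.3 and 5.4 now give, w.o.p.,
$$S(b_h^2)+S\{(\hat m_h-m)^2\}=O(R_+),\qquad S\{(\hat m_h-m)^2\}=d_U(h)+D_n+o(R_+).\tag{5.8}$$

Put $\xi_i=\hat m_{h,-i}(X_i)-m(X_i)$. The deletion formula for weighted least squares gives
$$\xi_i=\frac{(\hat m_h-m)(X_i)-w_i(X_i)\epsilon_i}{1-w_i(X_i)}=\frac{b_h(X_i)+\sum_{j\ne i}w_j(X_i)\epsilon_j}{1-w_i(X_i)} .$$
Here $|w_i(X_i)|\le C(nh^d)^{-1}$, $nh^d\ge n^{\rho d}$, and $\max_i|\epsilon_i|\prec1$. The first expression and (5.8) therefore give
$$\sum W_i\xi_i^2=d_U(h)+D_n+o(R_+).$$
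By the second expression, $\sum W_i\epsilon_i\xi_i$ is a linear form plus a quadratic form with zero diagonal. The sum of its squared coefficients is at most $C\max_iW_i\,\{S(b_h^2)+(nh^d)^{-1}\}$. So it is $\prec(R_+/n)^{1/2}$, and hence $o(R_+)$ w.o.p.

Since $VCV(h)=\sum W_i(\epsilon_i-\xi_i)^2$, we obtain
$$VCV(h)=\sum_iW_i\epsilon_i^2+D_n+d_U(h)+o(R_+).$$
The first two terms do not depend on $h$. By Lemma 5.1, the remainder is $o\{d_U(h)\}$ in case (i) and $o\{d_U(h)+\ell^{2s}\}$ in case (ii). On $E_n$ both $VCV$ and $d_U$ are continuous on $H_n$. Comparing their minimizers finishes the proof. ∎

*Proof of Proposition 3.5.* Repeat the argument with $W_i=1/n$ and $\pi_n=f$, taking the norm, the projection, and the basis in $L^2(f)$. Inequality (5.1) replaces Lemma 5.2(a). The definition of $E_n$ and (5.7) give $S(q^2)=\{1+o(1)\}\int q^2f$. Now $\int quf=0$, so the term in $\gamma_n$ is absent and Lemma 5.4 is not needed. The criterion equals $d_W(h)+o\{R(h)\}$ plus a term free of $h$, and $R(h)\le Cd_W(h)$ w.o.p. ∎

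### 5.4 The lower bound

Choose $\zeta>0$ with $(1+\zeta)s/d<\alpha$, and an integer $J\ge2$ with $\zeta J>1$. For $0<\lambda<1$ put $\lambda_l=\lambda+(1-\lambda)l/J$. Let $L$ be a random variable on $\{0,\dots,J\}$ with $\Pr(L=l)$ proportional to $\binom Jl/\lambda_l$. A difference of order $J$ annihilates polynomials of lower degree, so
$$E\{(-1)^L\lambda_L\,P(L)\}=0\quad\text{for every polynomial $P$ of degree less than }J.\tag{5.9}$$
For $e\in\{0,1\}$ let $p_e=\Pr(L\equiv e)$, with congruences taken modulo 2. Then $p_0>p_1$, because
$$\sum_l(-1)^l\binom Jl\lambda_l^{-1}=\int_0^1z^{\lambda-1}(1-z^{(1-\lambda)/J})^Jdz>0 .$$

Take smooth functions $\psi$ and $\phi$ with compact support in $(0,1)^d$ such that
$$0\le\psi\le1,\qquad\int\psi>0,\qquad\phi\le1,\qquad\int\phi=0,\qquad\phi=1\text{ on the support of }\psi .$$
For every such $\psi$, a suitable $\phi$ exists. Define
$$\chi=E\{\lambda_L1(L\equiv e)\}\int\psi,\qquad\mu_e=p_e\int\psi-\chi,\qquad V_e=p_e\int\psi^2-\Big(p_e\int\psi\Big)^2 .$$
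By (5.9), $\chi$ does not depend on $e$. We have $\mu_0>\mu_1>0$ and $V_e>0$. Put
$$A_*=1+\frac{(\mu_0-\mu_1)^2}{4\max(V_0,V_1)},\qquad\mathcal R=[\lambda,\,1+(1-\lambda)\|\phi\|_\infty].$$

We shall prove the assertion of Theorem 3.3 for every $1<A<A_*$, with densities taking values in $\mathcal R$. This gives both conclusions of the theorem. As $\lambda\to1$, the interval $\mathcal R$ shrinks to $\{1\}$, while $A_*>1$. As $\lambda\to0$ and $\int\psi\to1$, we have $p_0\to1$, $\mu_0-\mu_1\to1$, and $V_e\to0$, so $A_*\to\infty$.

Fix such an $A$ and a selector $\tilde h$. Let $\mathcal F_n$ be the event $d_U(\tilde h)>Ad_U^*+n^{-2\alpha}$.

**Lemma 5.5.** *Let $f^\circ$ be a smooth density on $\Omega$ with values in $\mathcal R$, and let $m^\circ$ be smooth. Suppose that $f^\circ=1$ and $m^\circ=0$ on a dyadic cube $Q$, and let $\eta>0$. For every large $n$ there are a smooth density $f$ with values in $\mathcal R$ and a smooth function $m$ such that $f-f^\circ$ and $m-m^\circ$ have compact support in the interior of $Q$, and*
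$$0<\|m-m^\circ\|_{C^s}\le\eta,\qquad\Pr{}_{f,m}(\mathcal F_n)>1/2-\eta .$$

*Proof. Step 1: construction.* Choose a smooth $\bar m$, compactly supported in the interior of $Q$, with $\|\bar m\|_{C^s}\le\eta/2$. Put
$$\beta=\kappa\Delta\bar m/2,\qquad\theta=\|\kappa\Delta m^\circ/2\|^2/\|\beta\|^2 .$$
Since $s<2$, we can make $\|\beta\|$ arbitrarily large by taking $\bar m$ to be a small fixed bump times $N^{-s}\cos(Nx_1)$, with $N$ large. Fix $\bar m$ so that
$$A(V_e+\theta\mu_e^2)+\|\beta\|^{-2}<A_*V_e,\qquad e=0,1.\tag{5.10}$$

Let $a=n^{-\alpha}$. Divide $Q$ into dyadic *microcubes* $I$ of side $t$, where $t^d$ is of exact order $n^{-1-\zeta}$. Let $\phi_I$ and $\psi_I$ be $\phi$ and $\psi$ transported to $I$ by translation and dilation. With independent copies $L_I$ of $L$, define hypothesis $e$ by
$$f=f^\circ-\sum_I(1-\lambda_{L_I})\phi_I,\qquad m=m^\circ+\bar m+a\beta\Psi,\qquad\Psi=\sum_I1(L_I\equiv e)\psi_I .$$
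Every realization of $f$ is a density with values in $\mathcal R$. Moreover $\|a\beta\Psi\|_{C^s}\le Cat^{-s}\to0$. So for large $n$, every realization meets all requirements except possibly the bound on $\Pr(\mathcal F_n)$. Let $\mathbb P_e$ be the joint law of the $L_I$ and the data under hypothesis $e$.

*Step 2: the data do not distinguish the hypotheses.* Every microcube has probability $t^d$, whatever the $L_I$ are. Condition on the allocation of the observations to the microcubes and to $\Omega\setminus Q$. This allocation is independent of the $L_I$, so the resulting groups of observations are independent. The group outside $Q$ has the same law under both hypotheses.

Consider a microcube $I$ with $N\le J$ observations. Given $L_I$, their positions have density
$$t^{-dN}\prod_{i\le N}\{1-(1-\lambda_{L_I})\phi_I(x_i)\}.$$
Given the positions, let $G_{\rm on}$ and $G_{\rm off}$ be the laws of the responses with and without the bump $a\beta\psi_I$. At these positions, the laws of the group under $\mathbb P_0$ and $\mathbb P_1$ differ by
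$$t^{-dN}E\Big[(-1)^L\prod_{i\le N}\{1-(1-\lambda_L)\phi_I(x_i)\}\Big](G_{\rm on}-G_{\rm off}).$$
If no $x_i$ lies in the support of $\psi_I$, then $G_{\rm on}=G_{\rm off}$. Otherwise one factor equals $\lambda_L$, and the others form a polynomial in $L$ of degree less than $J$. The expectation is then zero by (5.9).

The total variation distance between the two laws of the data is therefore at most the probability that some microcube holds more than $J$ observations. This is at most
$$t^{-d}(nt^d)^{J+1}=O(n^{1-\zeta J})\to0.\tag{5.11}$$

*Step 3: the loss.* The statements of this step hold in $\mathbb P_e$-probability, uniformly in $h\in H_n$.

The densities $f$ and $f^\circ$ give the same mass to each fine cube, so (5.3) holds with $f^\circ$ in place of $f$. Expansion (5.5) therefore applies to $m^\circ+\bar m$ at distance more than $h$ from $\partial\Omega$. Elsewhere the bias of this function is $O(h^2)$, by (5.4). Hence
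$$\|\Lambda_h(m^\circ+\bar m)-(m^\circ+\bar m)-h^2(\kappa\Delta m^\circ/2+\beta)\|=o(h^2).$$

Each fine cube $I'\subset Q$ contains at least $n^\zeta$ microcubes. By Hoeffding's inequality, $\int_{I'}\Psi f=r^d\{\chi+o(1)\}$ simultaneously for all such $I'$. Bernstein's inequality, given the $L_I$, then yields $\sum_{X_j\in I'}\Psi(X_j)=nr^d\{\chi+o(1)\}$, again simultaneously. Summing over fine cubes as in (5.3) gives
$$\frac1{nh^d}\sum_jG(Z_j)\beta(X_j)\Psi(X_j)=\chi\beta(x)\int G+o(1).$$
Near the support of $\beta$ we have $M_h=\operatorname{diag}(1,\kappa I_d)+o(1)$. So $\Lambda_h(\beta\Psi)=\chi\beta+o(1)$ uniformly on $\Omega$. Writing $y=h^2/a$, we conclude that
$$\|a^{-1}b_h-y\kappa\Delta m^\circ/2-\beta(y+\chi-\Psi)\|=o(1+y).$$

By the law of large numbers, $\int\beta^2\Psi^i\to\|\beta\|^2p_e\int\psi^i$ for $i=1,2$. Also $\Delta m^\circ=0$ on $Q$. Thus
$$\|b_h\|^2=a^2\|\beta\|^2\{(y-\mu_e)^2+V_e+\theta y^2\}\{1+o(1)\}.\tag{5.12}$$
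The error is a relative one because the first expression in braces is at least $c(1+y^2)$.

The bandwidth $h=(a\mu_e)^{1/2}$ belongs to $H_n$, by (A4) and the bounds on $\alpha$. It satisfies $(nh^d)^{-1}=o(a^2)$, because $\alpha<2/(d+4)$. Lemma 5.1 and (5.4) now give
$$d_U^*\le a^2\|\beta\|^2(V_e+\theta\mu_e^2)\{1+o(1)\}.\tag{5.13}$$

*Step 4: conclusion.* By Lemma 5.1, $d_U(\tilde h)\ge\{1-o(1)\}\|b_{\tilde h}\|^2$. Combine this with (5.10), (5.12), and (5.13). Outside an event of vanishing $\mathbb P_e$-probability, the complement of $\mathcal F_n$ implies $(\tilde h^2/a-\mu_e)^2+V_e<A_*V_e$, and hence
$$|\tilde h^2/a-\mu_e|<(\mu_0-\mu_1)/2 .$$
For $e=0$ and $e=1$ these events are disjoint, and they depend only on $\tilde h$. By (5.11),
$$\mathbb P_0(\mathcal F_n^c)+\mathbb P_1(\mathcal F_n^c)\le1+o(1).$$
So some $e$ and some realization of the $L_I$ give $\Pr_{f,m}(\mathcal F_n)\ge1/2-o(1)$. ∎

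*Proof of Theorem 3.3.* Let $x_*$ be the center of $\Omega$. Put $Q_j=x_*+[2^{-i_j},2^{1-i_j})^d$, where the integers $2\le i_1<i_2<\cdots$ are chosen successively. Start from $f_0=1$ and $m_0=0$. At stage $j$, apply Lemma 5.5 to $(f_{j-1},m_{j-1})$ and $Q_j$, with $\eta=2^{-j}$. This gives $n_j>n_{j-1}$ and a pair $(f_j,m_j)$ with $\Pr_{f_j,m_j}(\mathcal F_{n_j})>1/2-2^{-j}$.

The inequality defining $\mathcal F_{n_j}$ is strict. So there is $\eta_j>0$ such that, with probability above $1/2-2^{-j}$, it survives all changes of at most $\eta_j$ in the numbers $d_U(h)^{1/2}$. We require the later cubes to be so small that their union $O_j$ has volume at most $\min(\eta_j^2,2^{-j}/n_j)$.

Let $(f,m)$ be the pointwise limit. Then $f$ is a density with values in $\mathcal R$, $\|m\|_{C^s}\le\sum2^{-j}=1$, and both functions are smooth away from $x_*$. On $Q_1$, the function $m$ is not identically zero and has compact support in the interior, so its Laplacian is nonzero on some ball. By Proposition 3.2, the pair is regular.

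The pairs $(f,m)$ and $(f_j,m_j)$ agree off $O_j$, and both densities give $O_j$ probability equal to its volume. Their samples of size $n_j$ can therefore be coupled to agree with probability at least $1-2^{-j}$. When the samples agree, the two values of $d_U(h)^{1/2}$ differ by at most $\|m-m_j\|\le\eta_j$, for every $h$. Hence
$$\Pr{}_{f,m}(\mathcal F_{n_j})\ge1/2-2^{1-j}$$
for all $j$, which proves the theorem. ∎
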